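\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Space Bounds for Approximate Winners\\ in Vote Streams of Known Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-winner of an election is a candidate who can be made to win by changing an $\eps$ fraction of the votes. Bhattacharyya and Dey asked how much memory is needed to find one in a single pass over $n$ votes on $m$ candidates. We answer this up to constant factors for several voting rules. We assume that $n$ is known and at least $(m/\eps)^4$, that $m$ and $1/\eps$ exceed an absolute constant, and that the error probability is $1/3$. We count the bits kept between votes.

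When $m\ge\eps^{-2}$, the Bucklin rule takes $\Theta(m\eps^{-1}\log m)$ bits and generalized plurality takes $\Theta(\eps^{-1}\log\eps^{-1}+\eps^{-1/2}\log m)$ bits; we also determine both for all smaller $m$. Plurality with runoff takes $\Theta(m\eps^{-2})$ bits when $m^{-1/2}\le\eps\le\log^{-2}m$. Approval and Borda take $\Theta(m(\log\eps^{-1}+\log\log m))$ bits. For $k\le m/2$ we also settle $k$-approval, and we settle $k$-veto when $m$ is at most a small constant times $k/\eps$. The bounds for Borda and veto close gaps left by Bhattacharyya, Dey and Woodruff.
\end{abstract}

\section{Introduction}

An election turns many individual preferences into one decision. When the preferences arrive online, both the electorate and the list of alternatives may be too large for the organizer to keep a full record. The organizer must then maintain a summary that is updated after each vote and still identifies a winner at the end.

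Bhattacharyya and Dey~\cite{BD} formulated this task in the data stream model. They showed that exact winners are expensive to find, and proposed to look for an \emph{$\eps$-winner}, a candidate who wins after at most $\eps n$ of the $n$ votes are changed. Their main result is a table of upper and lower bounds on the memory needed under common voting rules. Bhattacharyya, Dey and Woodruff~\cite{BDW} later settled plurality with many candidates, and came within doubly logarithmic factors for veto and Borda. For Bucklin and for plurality with runoff, the known bounds remained polynomially far apart in $1/\eps$.

\subsection{Our Contributions}

Throughout the paper, the number $m$ of candidates and $1/\eps$ exceed a sufficiently large absolute constant, and $n\ge(m/\eps)^4$ is known in advance. The \emph{space complexity} of a rule is the least number of bits that a one-pass algorithm must keep between votes to output an $\eps$-winner with probability at least $2/3$. Logarithms are binary. Most of our bounds are expressed through the function
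\[
\Psi(m,K)=\min\{m,K\}\left(\log\Big(\frac mK+\frac Km\Big)+\log\log m\right).
\]
Changing $K$ by a constant factor changes $\Psi$ by at most a constant factor.

\begin{theorem}\label{thm:main}
Under the assumptions above, let $1\le k\le m/2$ and $K=k/\eps$. There is an absolute constant $c>0$ such that the space complexity is
\begin{enumerate}
\item[(a)] $\Theta\big(\Psi(\min\{m,K^2\},K)+\log m\big)$ for $k$-approval;
\item[(b)] $\Theta(\Psi(m,K))$ for $k$-veto, if $m\le cK$;
\item[(c)] $\Theta\big(m(\log\frac1\eps+\log\log m)\big)$ for approval and for Borda;
\item[(d)] $\Theta\big(\Psi(\min\{m,\eps^{-2}\},1/\eps)+\eps^{-1/2}\log(1+\eps m)\big)$ for generalized plurality;
\item[(e)] $\Theta\big(m\,\Psi(m,1/\eps)\big)$ for Bucklin;
\item[(f)] $\Theta(m/\eps^2)$ for plurality with runoff, if $m^{-1/2}\le\eps\le\log^{-2}m$.
\end{enumerate}
\end{theorem}

The upper bounds are Theorems~\ref{ub:score}--\ref{ub:runoff} and the lower bounds are Theorems~\ref{lb:score}--\ref{lb:runoff}. Table~\ref{tbl} compares them with earlier work. Some restriction in (b) is necessary: if $m\ge3K$, a random candidate has at most $\eps n$ vetoes with probability at least $2/3$, as observed for $k=1$ in~\cite{BDW}. We do not treat maximin or Copeland.

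\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|l|}\hline
Voting rule & Range & Earlier upper bound & Earlier lower bound & Tight bound\\\hline\hline
Plurality & $m=\Theta(1/\eps)$ & $\frac1\eps\log\frac1\eps$ & see text & $\frac1\eps\log\log\frac1\eps$\\\hline
$k$-approval & $m\ge K^2$ & $K\log K+\log m$ & $K\log\frac1\eps+\log m$ & $K\log K+\log m$\\\hline
Veto & $m=\lfloor c/\eps\rfloor$ & $\frac1\eps\log\log\frac1\eps$ & $\frac1\eps$ & $\frac1\eps\log\log\frac1\eps$\\\hline
Approval, Borda & all & $m\log\frac{\log m}\eps$ & $m\log\frac1\eps$ & $m\log\frac{\log m}\eps$\\\hline
Gen.\ plurality & $m\ge\eps^{-2}$ & $\frac1\eps\log m$ & $\frac1\eps\log\frac1\eps+\frac{\log m}{\sqrt\eps}$ & $\frac1\eps\log\frac1\eps+\frac{\log m}{\sqrt\eps}$\\\hline
Bucklin & $m\ge\eps^{-2}$ & $\frac m{\eps^2}\log^2m$ & $m\log\frac1\eps$ & $\frac m\eps\log m$\\\hline
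Runoff & $m^{-1/2}\le\eps\le\log^{-2}m$ & $\frac m{\eps^2}\log^2m$ & $m\log\frac1\eps$ & $\frac m{\eps^2}$\\\hline
\end{tabular}}
\caption{\small Theorem~\ref{thm:main} in representative ranges, up to constant factors. Earlier bounds are from \cite{BD} and \cite[Section~1.1]{BDW}, without their additive $\log\log n$ terms. For the last two rules, \cite{BD} also gives $O(m^2\log\frac{\log m}{\eps})$.}\label{tbl}
\end{table}

Part (a) also corrects a range of validity. The plurality lower bounds $\Omega(\frac1\eps\log\frac1\eps)$ and $\Omega(m\log\frac1\eps)$ are stated in~\cite{BD} for $m\ge1/\eps$ and $m\le1/\eps$ respectively. Once the rescaling of $\eps$ in their proofs is undone, those proofs cover $m=\Omega(\eps^{-2})$ and $m=O(\eps^{-1/2})$, where they agree with (a). At $m=1/\eps$, both statements fail.

\subsection{Related Work}

\subsubsection{Social Choice}
The closest works are~\cite{BD,BDW}. The second finds an item of nearly maximum frequency in optimal space when the universe is large. It also proves an $\Omega(m/\eps^2)$ bound, for large $m$, on estimating the top maximin score. Committee elections in vote streams are studied in~\cite{DTH}, and distributed tracking of winners in~\cite{FT}.

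\subsubsection{Streaming}
Approximate counters go back to Morris~\cite{Morris}. Nelson and Yu~\cite{NY} showed that failure probability $\delta$ costs $\Theta(\log\log\frac1\delta)$ bits for one counter. Aden-Ali, Han, Nelson and Yu~\cite{AHNY} proved that this cost adds up over many counters when the relative error is $O(1/\log\log\frac1\delta)$. Their theorem does not give our $\log\log m$ terms, because our algorithms output one name, may fail with constant probability, and may work at constant accuracy. Wang~\cite{Wang} proved tight bounds for deterministic counting. Our Bucklin algorithm uses the quantile sketch of Gupta, Singhal and Wu~\cite{GSW}. With sampling, that sketch already gives the upper bound in (e) for $m\ge\eps^{-2}$; smaller $m$ needs more work.

\subsection{Technical Overview}

\paragraph{Upper Bounds.}
The basic tool is a Morris-type counter with additive error. We attach one to a candidate only after a Misra--Gries table~\cite{MG} has found it frequent, in the spirit of sample-and-hold~\cite{EV}.

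For generalized plurality, the expensive objects are the names of the candidates. We group candidates into score levels, and keep a few XORs of names per level, as in $\ell_0$-sampling~\cite{JST}. Only $O(\eps^{-1/2})$ levels can be occupied at once.

For runoff, we must estimate one pairwise margin, and the pair is revealed only at the end. We compress sampled votes from $m\log m$ bits to $O(m)$ bits each, amortized. Rankings form a concept class of dimension $O(m)$, so a sparse graph of comparisons predicts most other comparisons; this link between learning and one-way communication is due to~\cite{KNR}. Boosting~\cite{FS} makes the prediction good for every pair, and multilevel sampling~\cite{Giles} removes its bias.

\paragraph{Lower Bounds.}
Most terms come from two-party problems. The $\log\log m$ terms come from a many-round game in which one must spot the single large counter in a queried set. We label each memory state by the least count that plausibly leads to it, a probabilistic version of the labels in~\cite{ABJ,Wang}. The true count minus the label is nondecreasing and ends small. By a Calder\'on--Zygmund decomposition~\cite{CZ}, it is almost linear at most time scales. The label must therefore reproduce the fluctuations of the input at most scales, which costs $\Omega(1)$ bits per counter and scale. The use of a multiscale input, and of the chain rule along time, follows~\cite{AHNY,BGW}.

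\section{Preliminaries}

\subsection{Voting and Voting Rules}

A vote is a ranking of the $m$ candidates, except in the two rules where we say otherwise. In the first three items below, the winners are the candidates $x$ of largest total score $s(x)$.
\begin{itemize}
\item \textbf{$k$-approval, $k$-veto, Borda.} In $k$-approval, the first $k$ candidates of a vote score $1$ and the others $0$; plurality is $k=1$. In $k$-veto, the last $k$ score $0$ and the others $1$; veto is $k=1$. In Borda, position $j$ scores $(m-j)/(m-1)$.
\item \textbf{Approval.} A vote is a set of candidates, each of whom scores $1$.
\item \textbf{Generalized plurality.} A vote approves or disapproves one candidate, who scores $+1$ or $-1$ accordingly.
\item \textbf{Bucklin.} Let $F_x(\ell)$ count the votes that rank $x$ in the first $\ell$ positions. The score of $x$ is the least $\ell$ with $F_x(\ell)>n/2$, and the least score wins.
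\item \textbf{Plurality with runoff.} Let $D(x,y)$ be the number of votes preferring $x$ to $y$ minus the number preferring $y$ to $x$. The two plurality leaders $x,y$ are selected, and $x$ wins if $D(x,y)>0$. Our results hold for any tie-breaking.
\end{itemize}

\subsection{Model of Input Data}

The votes arrive in an arbitrary order that does not depend on the algorithm's coins. The output is computed from the memory held after the last vote. We do not charge for scratch space used while one vote is processed. This is why the $\log\log n$ terms of~\cite{BD,BDW}, which pay for tossing biased coins or for not knowing $n$, do not appear. Our algorithms abort if they exceed their memory budget, and this counts as a failure. Our lower bounds hold even if the algorithm has a free clock and free access to a random tape.

\subsection{Chernoff Bound}

Let $X$ be a sum of independent $[0,1]$-valued variables with $\E X\le\mu$. For $0<t\le\mu$,
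\[
\Pr[\,|X-\E X|\ge t\,]\le2e^{-t^2/(3\mu)}.
\]

\subsection{Problem Definition}

A candidate is an \emph{$\eps$-winner} if changing at most $\eps n$ votes makes it a winner. The following lemma translates this into statements about counts. Write $\mathrm{gap}(x)=\max_ys(y)-s(x)$.

\begin{lemma}\label{lem:win}
\begin{enumerate}
\item[(i)] For $k$-approval, $k$-veto, Borda, approval and generalized plurality, every $\eps$-winner has gap at most $2\eps n$. Conversely, a candidate of gap at most $\eps n$ (for Borda, $\eps n/8$) is an $\eps$-winner.
\item[(ii)] For Bucklin, if $F_x(\ell)>(\frac12+\eps)n$ and $F_y(\ell)<(\frac12-\eps)n$, then $y$ is not an $\eps$-winner. If $\ell$ is at most the winning score and $F_x(\ell)\ge(1-\eps)n/2$, then $x$ is an $\eps$-winner.
\item[(iii)] For runoff, let $s$ be the plurality score. If $D(x,y)\ge-\eps n/12$ and $s(z)\le\min\{s(x),s(y)\}+\eps n/12$ for all $z\notin\{x,y\}$, then $x$ is an $\eps$-winner.
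\end{enumerate}
\end{lemma}

\begin{proof}
(i) Changing one vote alters a difference of scores by at most $2$. For the converse, except under Borda, the scores are integers. As long as $x$ does not win, some vote can be changed so that $s(x)$ rises by at least $1$ and no other score rises.

Under Borda, replace each vote independently with probability $\eps/2$ by a vote with $x$ first and the rest in random order. For each $y\ne x$, the new value of $s(x)-s(y)$ has mean at least $-\eps n/8+\eps n/4$. By the Chernoff bound, with probability $1-me^{-\Omega(\eps^2n)}>0$, all these differences are positive and at most $\eps n$ votes are replaced.

(ii) In the first case, after any $\eps n$ changes $x$ has score at most $\ell$ and $y$ has a larger score. In the second, move $x$ to the top of votes that rank it below position $\ell$, until $F_x(\ell)>n/2$. This takes at most $\eps n/2+1$ changes and improves no other candidate's position.

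(iii) Replace each vote with probability $\eps/2$. The new vote begins with $x\succ y$ with probability $2/3$, and with $y\succ x$ otherwise. The new values of $D(x,y)$, $s(x)-s(z)$ and $s(y)-s(z)$ have means at least $\eps n/12$. Conclude as for Borda.
\end{proof}

\section{Upper Bounds}

We begin with two counting tools. Let $\Lambda=\lceil4\ln m\rceil$.

\begin{lemma}\label{lem:counter}
For every $E>0$ there is a counter with the following guarantee. With probability at least $1-m^{-4}$, at all times its estimate is within $E$ of the number $f$ of increments so far, and it occupies $O(\log\log m+\log(1+f/E))$ bits.
\end{lemma}

\begin{proof}
Put $a=E/(32\Lambda)$ and $w_j=\max\{1,aj^{-2/3}\}$. The state starts at $0$, and an increment moves it from $j-1$ to $j$ with probability $1/w_j$. The estimate in state $j$ is $W_j=w_1+\dots+w_j$.

The number $\tau_j$ of increments needed to reach state $j$ is a sum of independent geometric variables with means $w_1,\dots,w_j$. Those with mean $1$ are constant. A geometric variable $G$ of mean $w$ satisfies $\Pr[|G-w|>y]\le e^{1-y/w}$, and hence $\E|G-w|^p\le e\,p!\,w^p$. So $\E e^{\lambda(G-w)}\le e^{6\lambda^2w^2}$ whenever $|\lambda|w\le1/2$. Take $\lambda=\pm1/(2a)$. Since $\sum_jj^{-4/3}\le4$, Doob's maximal inequality gives
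\[
\Pr\Big[\sup_j|\tau_j-W_j|\ge E/2\Big]\le2e^{6-E/(4a)}\le m^{-4}.
\]
Outside this event, in state $j$ we have $\tau_j\le f\le\tau_{j+1}-1$, so $|f-W_j|\le E/2+a\le E$. Finally $aj^{1/3}\le W_j\le f+E$, so $j\le(32\Lambda(1+f/E))^3$.
\end{proof}

\begin{lemma}\label{lem:table}
Consider a stream of at most $N$ items from $[m]$. Let $K\ge3$ be an integer with $E=N/K\ge\Lambda$. Using $O(\Psi(m,K))$ bits, one can maintain nonnegative frequency estimates such that, with probability $1-O(m^{-3})$, at all times each is within $10E$ of the truth, their sum is at most $3N$, and at most $2K$ are nonzero. The estimate of an item changes only when that item arrives.
\end{lemma}

\begin{proof}
If $m\le K$, give every item a counter from Lemma~\ref{lem:counter}. By concavity, the counters take $O(m\log\log m+m\log(1+K/m))$ bits.

Suppose $m>K$. Sample each arrival with probability $\Lambda/E$, and feed the sampled arrivals of items not yet \emph{promoted} to a Misra--Gries table with $K$ entries. Thus an item in the table has its entry incremented, and a new item is inserted with value $1$ if there is room. Otherwise the arrival is discarded, all entries are decremented, and zeros are deleted. When an entry reaches $\Lambda$, its item leaves the table and is promoted. Its later arrivals go to its own counter from Lemma~\ref{lem:counter}. Items not yet promoted have estimate $0$.

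By the Chernoff bound, with probability $1-O(m^{-3})$ at most $2K\Lambda$ arrivals are sampled, and every item with at least $\lceil8E\rceil$ arrivals has at least $3\Lambda$ of its first $\lceil8E\rceil$ sampled. Then there are at most $2K$ promotions. There are also fewer than $2\Lambda$ decrement steps, since each discards $K+1$ samples. So an item is promoted by its $3\Lambda$-th sample. Its error is at most $\lceil8E\rceil+E\le10E$, and the estimates sum to at most $N+2KE=3N$.

The at most $3K$ stored names are kept as sets, in $O(K\log(2m/K))$ bits. The entries and counters take $O(K\log\log m)$ bits, again by concavity.
\end{proof}

We first apply these tools to the rules with nonnegative scores. Here the bounds for approval and Borda, and for $m>K^2$, were already known~\cite{BD,BDW}.

\begin{theorem}\label{ub:score}
The upper bounds in Theorem~\ref{thm:main}(a)--(c) hold.
\end{theorem}

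\begin{proof}
For $k$-approval or $k$-veto, feed the $kn$ approvals or vetoes to Lemma~\ref{lem:table} with parameter $\lceil20K\rceil$, and output the candidate with the best estimate. Each error is at most $\eps n/2$, so Lemma~\ref{lem:win}(i) applies. For approval, do the same with $N=mn$ and parameter $\lceil20m/\eps\rceil$. For Borda, feed $m-j$ copies of the candidate in position $j$, with parameter $\lceil80m/\eps\rceil$.

For $k$-approval with $m>K^2$, use the algorithm of~\cite{BDW}. In a stream of $N$ items from $[m]$, it returns an item whose frequency is within $N/K$ of the maximum, keeping $O(K\log K+\log m)$ bits. Take $N=kn$.
\end{proof}

Under generalized plurality a leader can be voted down, so it is not enough to remember the name of the current leader.

\begin{theorem}\label{ub:gen}
The upper bound in Theorem~\ref{thm:main}(d) holds.
\end{theorem}

\begin{proof}
If $m\le\eps^{-2}$, apply Lemma~\ref{lem:table} separately to approvals and disapprovals. Suppose $m>\eps^{-2}$. We must achieve $O(\eps^{-1}\log\eps^{-1}+\eps^{-1/2}\log m)$ bits.

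\emph{Scores.} As in~\cite{BDW}, we sample and hash. Let $\ell=\lceil10^4\eps^{-2}\rceil$ and $E_0=\eps\ell/10$, and sample each vote with probability $p=\ell/n$. The variances of the sampled scores sum to at most $\ell$. So by Chebyshev's inequality, with probability at least $0.99$ every sampled score is within $E_0$ of $ps(x)$. With probability $1-O(1/\ell)$, at most $2\ell$ votes are sampled and a pairwise independent hash function into $[\ell^3]$ is injective on the candidates they name. The hash function takes $O(\log m)$ bits.

Apply Lemma~\ref{lem:table} to the hashed approvals and to the hashed disapprovals, with $N=2\ell$, $K=\Theta(1/\eps)$ and error at most $E_0/2$ each. This takes $O(\eps^{-1}\log\eps^{-1})$ bits. Let $\hat s(x)$ be the difference of the two estimates, or $0$ if $x$ has not been sampled. At the end, $|\hat s(x)-ps(x)|\le2E_0$ for all $x$.

For $j\ge1$, let level $L_j$ be the set of $x$ with $\lfloor\hat s(x)/E_0\rfloor=j$. At all times $\sum_jj|L_j|\le A$, where $A=3N/E_0=60/\eps$. A member of the highest nonempty level at the end has gap at most $5E_0/p=\eps n/2$. If all levels are empty, then all scores are at most $0.3\eps n$. In that case we output a random candidate, whose score is at least $-\eps n/2$ except with probability $2/(\eps m)\le2\eps$. It remains to recover a name from the highest level.

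\emph{Names.} When the approval estimate of $x$ first becomes positive, give $x$ an independent rank, equal to $t\ge1$ with probability $2^{-t}$. Store it with the hash value of $x$; with probability $0.99$ the ranks take $O(1/\eps)$ bits in all. For each pair $(j,t)$ such that $L_j$ has a member of rank $t$, keep a register with the XOR of the names of those members. A candidate changes level only when the current vote names it, so the registers can be maintained.

Condition on all randomness except the ranks, and fix a time. Suppose $J$ levels are nonempty, and let $\rho_j$ be the largest rank in $L_j$. There are at most $\sum_j\rho_j$ registers, the $\rho_j$ are independent, and $\E2^{\rho_j/2}\le|L_j|\sum_t2^{-t/2}\le3|L_j|$. Over the nonempty levels, $\prod_jj|L_j|\le(A/J)^J$ and $\prod_jj\ge(J/e)^J$. Hence
\[
\E\,2^{\sum_j\rho_j/2}\le(3eA/J^2)^J\le e^{O(\sqrt A)}.
\]
By Markov's inequality there are $O(\sqrt A)$ registers, except with probability $e^{-\sqrt A}$. A union bound over the $2\ell$ sampled votes shows that the registers always take $O(\eps^{-1/2}\log m)$ bits, with probability at least $0.99$.

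At the end, the largest rank in the highest level is unique with probability at least $2/3$. To see this, view the ranks as elimination by fair coins: when $y\ge2$ survivors drop to at most one, exactly one remains with probability $y/(y+1)$. The tables and ranks show whether this has happened, and then the register holds a name. Two independent sets of ranks and registers bring the total failure probability below $1/3$.
\end{proof}

For Bucklin we need prefix counts. The sketch of~\cite[Theorem~1.2]{GSW} is deterministic. It answers all prefix counts in a stream of $N$ items from $[U]$ within $\eta N$, using $O(\eta^{-1}(\log(2+\eta N)+\log(2+\eta U)))$ bits.

\begin{theorem}\label{ub:buck}
The upper bound in Theorem~\ref{thm:main}(e) holds.
\end{theorem}

\begin{proof}
Put $K=20/\eps$ and $E=n/K$. For each candidate $x$, we estimate all $F_x(\ell)$ within $5E=\eps n/4$, using $O(\Psi(m,K))$ bits and with failure probability $O(m^{-3})$. We then find the least $\ell$ at which some estimate reaches $n/2-\eps n/4$, and output that candidate. This $\ell$ is at most the winning score, so Lemma~\ref{lem:win}(ii) applies.

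Fix $x$ and consider the stream of its positions. A \emph{tree} on $u\le m$ positions has a counter from Lemma~\ref{lem:counter} for each of the $O(u)$ dyadic intervals. Each counter has error $E/h$, where $h=\lceil\log u\rceil+1$. A prefix is a union of at most $h$ dyadic intervals, so it is estimated within $E$. After $f$ arrivals the true counts sum to $hf$. By concavity, the tree then takes
\begin{equation}\label{eq:tree}
O\big(u\log\log m+u\log(1+f/(uE))\big)
\end{equation}
bits. If $m\le K$, one tree suffices.

If $m>K$, cut the positions into $O(K)$ buckets of $u=\lceil m/K\rceil$ consecutive positions. Keep a tree on the buckets, and a counter of error $E$ for each bucket. These take $O(K\log\log m)$ bits. When its counter reaches $(u+1)E$, a bucket is \emph{opened}, and its later arrivals go to its own tree on $u$ positions. An opened bucket has at least $uE$ arrivals, so at most $K/u$ buckets are opened. By~\eqref{eq:tree}, their trees take $O(K\log\log m)$ bits together.

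Call the other arrivals \emph{early}. Each bucket has at most $(u+2)E+1\le4uE$ of them. Sample early arrivals with probability $p=\min\{1,20u\Lambda/E\}$, using fresh coins, and feed them all to one sketch of~\cite{GSW} with $\eta=1/(2K)$. Except with probability $O(m^{-4})$, the sketch receives at most $2pn\le40u\Lambda K$ items. It then has error at most $pE$ and takes $O(K\log(u\Lambda))=O(\Psi(m,K))$ bits.

By the Chernoff bound, for each prefix of each bucket, the number of sampled early arrivals is within $pE$ of its mean except with probability $O(m^{-4})$. Two queries to the sketch therefore give the number of early arrivals in that prefix within $3E$. To estimate $F_x(\ell)$, add the estimates for the preceding buckets, for the early arrivals in the bucket of $\ell$, and for its later arrivals. The error is at most $5E$.
\end{proof}

We turn to runoff. For a ranking $\sigma$ and a pair $e=(x,y)$, let $\sigma(e)=1$ if $\sigma$ prefers $x$, and $\sigma(e)=-1$ otherwise. We use the following form of the Vapnik--Chervonenkis bound~\cite{BEHW}. Suppose a class of two-valued functions has at most $\Pi$ restrictions to any $2h$ points, and $h\ge8/\eta$. Fix a member of the class, and draw $h$ independent points from a distribution $\mu$. Except with probability $2\Pi\,2^{-\eta h/2}$, every member that agrees with the fixed one on these points differs from it on $\mu$-measure at most $\eta$.

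\begin{lemma}\label{lem:batch}
Any $b=\lceil\log^3m\rceil$ rankings $\sigma_1,\dots,\sigma_b$ have a randomized encoding of expected length $O(bm)$ that gives, for every fixed pair $e$, an unbiased estimate of $\sum_i\sigma_i(e)$ with variance $O(b)$.
\end{lemma}

\begin{proof}
For a graph $H$ on the candidates, let $\sigma^H$ be the lexicographically first ranking that agrees with $\sigma$ on the edges of $H$. An acyclic orientation is determined by its out-degrees, as one sees by removing sinks. So a graph with at most $h$ edges has at most $(1+2h/m)^m$ acyclic orientations. Put $h_j=100j2^jm$. If $H$ has at most $h_j$ edges, then $\sigma^H$ can be described in $O(jm)$ bits, given $H$.

Let $\varphi_H(e)$ be the fraction of indices $i$ with $\sigma_i^H(e)\ne\sigma_i(e)$. Let $\mu$ be any distribution on pairs. Apply the quoted bound with $h=h_j$, $\eta=2^{-j}$ and $\Pi=(1+4h_j/m)^m$. Its failure probability is at most $2^{-j}$. Averaging over the sample and over $i$ yields a graph $H$ with at most $h_j$ edges and $\E_{e\sim\mu}\varphi_H(e)\le2^{1-j}$.

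Choose $\tau=\lceil2^j\log m\rceil$ such graphs in turn. Each time, let $\mu(e)$ be proportional to the weight $2^{\sum_H\varphi_H(e)}$, where the sum is over the graphs already chosen. Since $2^\varphi\le1+\varphi$ on $[0,1]$, the final total weight is at most $m^2(1+2^{1-j})^\tau$. Hence every pair satisfies $\sum_H\varphi_H(e)\le2\log m+3\cdot2^{-j}\tau$. Let $H_j$ be a uniformly random one of the $\tau$ graphs. Then
\begin{equation}\label{eq:boost}
\E\,\varphi_{H_j}(e)\le5\cdot2^{-j}\qquad\text{for every pair }e.
\end{equation}

Let $J=\lceil\log\log m\rceil$. Store $H_1,\dots,H_J$, in $O(J2^Jm\log m)=O(bm)$ bits. Put $f_{i,0}=0$, $f_{i,j}=\sigma_i^{H_j}$ for $1\le j\le J$, and $f_{i,J+1}=\sigma_i$. Put $p_j=j^{-3}$ for $j\le J$, and $p_{J+1}=2^{-J}$. Independently for each $i\in[b]$ and $j\in[J+1]$, store $(j,f_{i,j-1},f_{i,j})$ with probability $p_j$. The expected length per ranking is $O(m\sum_jj^{-2}+2^{-J}m\log m)=O(m)$.

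The estimate is the sum of $(f_{i,j}(e)-f_{i,j-1}(e))/p_j$ over the stored triples. Given the graphs, its mean telescopes to $\sum_i\sigma_i(e)$. By~\eqref{eq:boost}, its variance is at most
\[
\sum_{j=1}^{J+1}\frac1{p_j}\sum_i\E\big(f_{i,j}(e)-f_{i,j-1}(e)\big)^2=O\Big(b\sum_{j=1}^{J+1}\frac{2^{-j}}{p_j}\Big)=O(b).\qedhere
\]
\end{proof}

\begin{theorem}\label{ub:runoff}
Plurality with runoff has space complexity $O(m/\eps^2+m\log^4m)$. In particular, the upper bound in Theorem~\ref{thm:main}(f) holds.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:table} to estimate all plurality scores within $\eps n/24$, in $O(m/\eps)$ bits. Let $x,y$ have the two largest final estimates.

Independently, sample each vote with probability $d/n$, where $d=C/\eps^2$ for a large constant $C$. Collect the sampled votes in a buffer of $b$ votes, which takes $O(m\log^4m)$ bits. Whenever it fills, encode it by Lemma~\ref{lem:batch} and empty it. The encodings only accumulate, so by Markov's inequality they never exceed $O(dm)$ bits, with probability $0.99$.

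The pair $(x,y)$ is independent of the sampling and the encodings. These, with the final buffer, give an unbiased estimate of $(d/n)D(x,y)$ with variance $O(d)$. By Chebyshev's inequality we learn $D(x,y)$ within $\eps n/12$, with probability $0.99$. Output $x$ if the estimate is nonnegative and $y$ otherwise, and apply Lemma~\ref{lem:win}(iii).
\end{proof}

\section{Lower Bounds}

We first collect the communication problems that we need, and then turn them into elections.

\subsection{Communication Complexity}

In a one-way protocol, Alice sends one message to Bob, who gives the answer. In \textsc{Augmented-indexing}, Alice has $x\in[u]^N$ with $u\ge2$. Bob has $i$ and $x_1,\dots,x_{i-1}$, and must find $x_i$. Success probability $0.6$ on uniform inputs requires $\Omega(N\log u)$ bits. This is standard (see~\cite{MNSW,BD}), and follows from the chain rule and Fano's inequality.

In \textsc{Threshold}$_{N,R}$, where $R\ge2$ is a power of two, Alice has $x\in\{0,\dots,R-1\}^N$. Bob has $i\in[N]$ and $\tau\in[R-1]$, and must decide whether $x_i\ge\tau$. If Bob knows the leading bits of $x_i$, one such query reveals the next bit. So $\Omega(N\log R)$ bits are needed, even if $x$ is uniform and the success probability, averaged over $x$, is $0.6$ for the queries so generated.

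The next lemma is a search version of the one-way bound for sparse set disjointness~\cite{DKS}. We include a proof of the form that we use.

\begin{lemma}\label{lem:meet}
Let $16\le u\le N/12$. Alice has $x\in[u]^N$, and Bob has $y\in[u]^N$ that agrees with $x$ in exactly one coordinate. Finding this coordinate with probability $2/3$ requires a message of $\Omega(N\log u)$ bits.
\end{lemma}

\begin{proof}
Draw $x$ uniformly, and draw each $y_j$ uniformly from $[u]\setminus\{x_j\}$. Overwriting $y_i$ by $x_i$, for a uniform $i$, gives a legal input. Fix the coins so that the success probability on this input is at least $2/3$.

Let $M$ be the message. Let $U_i$ be the set of values $v$ such that Bob answers $i$ when $y_i$ is overwritten by $v$. It depends only on $M$ and the other coordinates of $y$, and on average over $i$ we have $\Pr[x_i\in U_i]\ge2/3$. On $y$ itself Bob gives at most one answer, so
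\[
1\ge\sum_i\Pr[y_i\in U_i]=\sum_i\frac{\E|U_i\setminus\{x_i\}|}{u-1}.
\]
Thus $U_i=\{x_i\}$ with average probability at least $2/3-u/N\ge7/12$. By Fano's inequality,
\[
I(x;M\mid y)\ge N\big(\log(u-1)-1-\tfrac5{12}\log u\big)=\Omega(N\log u).\qedhere
\]
\end{proof}

Our last problem has many rounds. We have not optimized its constants. Let $r$ exceed a sufficiently large absolute constant, and put
\[
B=2^{10},\quad\gamma=2^{-40},\quad L=\lfloor\tfrac13\log_B\log r\rfloor,\quad T=B^L,\quad q=2\lceil10\sqrt L\rceil.
\]
A string in $\{0,\dots,q\}^T$ is \emph{balanced} if its sum is within $\gamma qT$ of $qT/2$. It is \emph{low} if its sum is at most $(\frac12-2\gamma)qT$.

\begin{definition}[\textsc{Spot}$_{g,r}$]
There are $g$ groups of $r$ counters, and each counter has a string in $\{0,\dots,q\}^T$. In round $t\in[T]$, the algorithm sees the $t$-th entries of all strings and updates its memory. It then receives a subset of one group, in which one counter is balanced and all others are low. It must name the balanced counter with probability at least $2/3$.
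\end{definition}

\begin{theorem}\label{thm:spot}
Every algorithm for \textsc{Spot}$_{g,r}$ keeps $\Omega(gr\log\log r)$ bits after some round.
\end{theorem}

The proof needs a deterministic lemma. For $0\le l\le L$, cut $[T]$ into consecutive \emph{blocks of level $l$}, of length $w_l=B^{L-l}$. The blocks form a $B$-ary tree. For $(t,l)\in[T]\times[L]$, let $I$ be the level-$l$ block containing $t$, and let $P$ be its parent. Call $(t,l)$ \emph{usable} if $I$ is not one of the first two children of $P$. In that case write $w=w_l$, let $J=(a,a+w]$ be the child just before $I$, and put $h=t-a\in(w,2w]$. The block $(a-w,a]$ is also a child of $P$. For $v:[T]\to\mathbb R$, write $v(a,t]$ for the sum of $v$ over $(a,t]$, and define
\[
e_v(t,l)=\frac1w\Big(v(a,t]-\frac hw\,v(a-w,a]\Big).
\]
This is the normalized error in predicting $v(a,t]$ by linear extrapolation from the past.

\begin{lemma}\label{lem:smooth}
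If $v\ge0$ has mean at most $B^{-3}\sqrt L$, then at least a $0.98$ fraction of the pairs $(t,l)$ are usable and satisfy $|e_v(t,l)|<1/2$.
\end{lemma}

\begin{proof}
Call a block \emph{heavy} if the mean of $v$ on it exceeds $100B^{-3}\sqrt L$. The root is not heavy, and the maximal heavy blocks cover at most $T/100$ points. Obtain $u$ from $v$ by replacing $v$, on each maximal heavy block, by its mean there. The parent of such a block is not heavy, so $0\le u\le100B^{-2}\sqrt L$ everywhere. Since $u$ has the same mean as $v$, the mean of $u^2$ is at most $100B^{-5}L$.

If $t$ lies in no heavy block, then every heavy block is disjoint from $P$ or lies within one child of $P$, and none contains $t$. Therefore $e_v(t,l)=e_u(t,l)$.

Let $u_k(t)$ be the mean of $u$ on the level-$k$ block containing $t$, and put $\Delta_k=u_k-u_{k-1}$. Let $\rho_k(t)$ be the root mean square of $\Delta_k$ on the level-$(k-1)$ block containing $t$. The $\Delta_k$ are orthogonal, so the mean of $\sum_k\rho_k^2$ is at most $100B^{-5}L$.

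Write $u=u_{l-1}+\sum_{k\ge l}\Delta_k$. The first term is constant on $P$ and contributes nothing to $e_u(t,l)$. The term $\Delta_l$ contributes at most $2w_{l-1}\rho_l(t)/w$ in absolute value. For $k>l$, the function $\Delta_k$ sums to zero on each level-$(k-1)$ block. Only the block containing $t$ then matters, and it contributes at most $w_{k-1}\rho_k(t)/w$. Hence
\[
|e_u(t,l)|\le2B\sum_{k\ge l}B^{l-k}\rho_k(t).
\]
By Young's convolution inequality, $\sum_le_u(t,l)^2\le16B^2\sum_k\rho_k(t)^2$, where the left sum is over usable pairs. So the usable pairs with $|e_u|\ge1/2$ form at most a $6400B^{-3}$ fraction of all pairs. Finally, $\frac2B+\frac1{100}+6400B^{-3}<0.02$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spot}]
\emph{Step 1: the input.} A \emph{cascade} is the following random string. Give each block $Q$ other than the root an independent uniform sign $\xi_Q$. Put $y_{[T]}=q/2$. For a child $Q$ of $Q'$, put $y_Q=y_{Q'}+d_Q$, where $d_Q=\xi_Q$ if $0<y_{Q'}<q$, and $d_Q=0$ otherwise. The $t$-th entry of the string is $X_t=y_{\{t\}}$.

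The $d_Q$ are orthogonal, centered, and bounded by $1$. So each $y_Q$ has variance at most $L$, and $\sum_tX_t$ has variance at most $\sum_{l\ge1}B^lw_l^2\le T^2$. By Chebyshev's inequality, $\Pr[y_Q\in\{0,q\}]\le0.01$, and for large $r$ a cascade is balanced with probability at least $0.99$.

Draw an independent cascade for every counter. Then, independently with probability $1/2$, make each counter a \emph{decoy}: its string is replaced by a uniform low string, and its signs are unused. Let $\mathcal D$ record the decoys and their strings. Let $\Xi_t$ record, for all counters, the signs of the blocks containing $t$; the record $\Xi_0$ is empty.

Let $A_i$ consist of counter $i$ and the decoys in its group. Say that \emph{$i$ is accepted} if the answer to the query $A_i$ is $i$. Write $\Pr_i$ for probability conditioned on $i$ not being a decoy. We can fix the algorithm's coins so that, on average over $i$,
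\begin{equation}\label{eq:yes}
\Pr\nolimits_i[\,i\text{ is balanced and accepted}\,]\ge\tfrac23\cdot0.99=0.66.
\end{equation}
Let $\alpha_i(x)$ be the probability that $i$ is accepted when its string is fixed to $x$. All decoys in a group have the same query, so at most one of them is accepted. There are at most $(q+1)^T$ low strings. Hence, on average over $i$,
\begin{equation}\label{eq:no}
\sum_{x\text{ low}}\alpha_i(x)\le\frac{2(q+1)^T}r.
\end{equation}

\emph{Step 2: labels.} Fix $i$, and let $X$ be its string. Let $M_t$ be the memory after round $t$. Let $W_t$ consist of $M_t$ and the parts of $\mathcal D$ and $\Xi_t$ that concern the other counters. Acceptance of $i$ is a function of $W_T$. Moreover, $W_t$ is a function of $W_{t-1}$, the entry $X_t$, and fresh signs for the other counters' blocks that begin at $t$. Write $\kappa_t(\omega'\mid\omega,b)$ for the resulting transition probability from $\omega$ to $\omega'$ when $X_t=b$.

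Let $\pi_t(\omega)=\Pr_i[W_t=\omega]$, and let $p_t(\omega\mid x)$ be the probability of $W_t=\omega$ when the first $t$ entries of $X$ are fixed to $x$. Put $\theta=1/(100T(q+1)^T)$. For $\pi_t(\omega)>0$, call $x$ \emph{plausible for $\omega$} if
\[
p_t(\omega\mid x)\ge\theta^t\pi_t(\omega).
\]
A plausible prefix exists, because $\pi_t(\omega)$ is an average of the values $p_t(\omega\mid x)$. Let $x_t(\omega)$ be one of least sum, and let the \emph{label} $G_t$ be the sum of $x_t(W_t)$. In particular $G_0=0$.

For any prefix $x$ of length $t-1$, entry $b$ and state $\omega'$,
\begin{align*}
p_t(\omega'\mid xb)&\ge\theta^{t-1}\sum_{\omega:\,x_{t-1}(\omega)=x}\pi_{t-1}(\omega)\,\kappa_t(\omega'\mid\omega,b)\\
&\ge\theta^{t-1}\Pr\nolimits_i[\,x_{t-1}(W_{t-1})=x,\ X_t=b,\ W_t=\omega'\,].
\end{align*}
If $xb$ is not plausible for $\omega'$, the last probability is therefore less than $\theta\pi_t(\omega')$. Sum over $x$, $b$, $\omega'$ and $t$. With $\Pr_i$-probability at least $0.99$, for every $t$ the prefix $x_{t-1}(W_{t-1})X_t$ is plausible for $W_t$, and so
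\[
v(t):=X_t+G_{t-1}-G_t\ge0.
\]
Also, by the definition of plausibility,
\[
\Pr\nolimits_i[\,i\text{ is accepted and }x_T(W_T)\text{ is low}\,]\le\theta^{-T}\sum_{x\text{ low}}\alpha_i(x).
\]
By~\eqref{eq:no}, this averages to at most $2^{O(T^2\log q)}/r\le0.01$, because $T\le(\log r)^{1/3}$.

Combine these facts with~\eqref{eq:yes}. With average probability at least $0.64$, we have $v\ge0$, the string $X$ is balanced, and $x_T(W_T)$ is not low. In that event
\[
v(0,T]=X(0,T]-G_T\le3\gamma qT\le B^{-3}\sqrt L\,T,
\]
so Lemma~\ref{lem:smooth} applies to $v$.

\emph{Step 3: reading a sign from the memory.} Let $\mathcal H_a$ record, for all counters, the signs of the blocks that meet $[1,a]$. For a usable pair $(t,l)$ and a counter $i$ that is not a decoy, define
\[
Z=\frac1w\Big(G_t-G_a+\frac hw\,v(a-w,a]-hy_P-(h-w)d_I\Big).
\]
This is a function of $(M_t,\mathcal D,\Xi_t,\mathcal H_a)$. Indeed, $(\mathcal D,\mathcal H_a)$ determines the run up to round $a$, the triple $(M_t,\mathcal D,\Xi_t)$ determines $G_t$, and $\Xi_t$ determines $y_P$ and $d_I$.

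Since $G_t-G_a=X(a,t]-v(a,t]$, expanding the cascade gives
\[
Z=d_J+e'-e_v(t,l),\qquad e'=\frac1w\sum_{Q\text{ of level}>l}|Q\cap(a,t]|\,d_Q.
\]
At most $2B^{k-l}$ blocks of level $k$ meet $(a,t]$. By orthogonality $\E e'^2\le2\sum_{k>l}B^{l-k}=2/(B-1)$, so $\Pr[|e'|\ge1/2]\le0.01$. Also $d_J=\xi_J$ except with probability $0.01$.

Choose $(i,t,l)$ uniformly, and condition on $i$ not being a decoy. With probability at least $0.64-0.02-0.01-0.01=0.6$, the pair $(t,l)$ is usable and the sign of $Z$ equals $\xi_J$. For a decoy, guess $\xi_J$ arbitrarily. Let $\beta_{i,t,l}$ be the unconditional probability of a correct guess, and set it to $1/2$ for unusable pairs. The average of $\beta_{i,t,l}$ is at least $0.55$.

\emph{Step 4: counting information.} Fix $t$ and let $Y=(\mathcal D,\Xi_t)$. Write $a_l$ and $J_l$ for the values of $a$ and $J$ at a usable level $l$. The block $J_l$ ends before $a_{l'}$ for every usable $l'>l$. So $\mathcal H_{a_{l'}}$ contains both $\mathcal H_{a_l}$ and the signs of $J_l$. Moreover, the signs $\xi_{i,J_l}$ of the different counters are uniform and independent given $(Y,\mathcal H_{a_l})$.

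Let $s$ be the memory size and $h_2$ the binary entropy function. The chain rule and Fano's inequality give
\[
s\ge I(M_t;\mathcal H_t\mid Y)\ge\sum_{l\text{ usable}}\sum_iI(M_t;\xi_{i,J_l}\mid Y,\mathcal H_{a_l})\ge\sum_{l,i}\big(1-h_2(\beta_{i,t,l})\big).
\]
Average over $t$. By convexity, $s\ge grL(1-h_2(0.55))=\Omega(gr\log\log r)$.
\end{proof}

\subsection{Reductions}

In each reduction, the players feed votes to the streaming algorithm and pass on its memory. A \emph{batch of weight $w$} consists of $wn$ votes in the proportions of a given distribution. We state scores as fractions of $n$.

Rounding is harmless. Only $O(m^2)$ linear statistics of a batch matter, so by Carath\'eodory's theorem it needs only $O(m^2)$ distinct votes. There are at most $m$ batches, so rounding changes each count by $O(m^3)$. This is less than the slack of order $\eps n$ that we leave in every comparison. In particular, by Lemma~\ref{lem:win}(i), a candidate whose score leads by $3\eps$ is the only $\eps$-winner.

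\subsubsection{Rules Based on Scores}

Say that a rule has \emph{$N$ dials of range $\rho$} if there are candidates $c_1,\dots,c_N$ and a number $\beta$ with the following property. For every $z\in[0,1]^N$, some distribution over votes gives each $c_i$ expected score $\beta+\rho z_i$, and gives every other candidate expected score at most $\beta$.

\begin{lemma}\label{lem:dial}
If a rule in Lemma~\ref{lem:win}(i) has $N$ dials of range $\rho\ge8\eps/\gamma$, and $N$ exceeds an absolute constant, then its space complexity is $\Omega(N(\log(\rho/\eps)+\log\log N))$.
\end{lemma}

\begin{proof}
First we solve \textsc{Spot}$_{1,N}$. Round $t$ is a batch of weight $1/(2T)$, in which $z_i$ is the $t$-th entry of counter $i$ divided by $q$. The query is a batch of weight $1/2$, in which $z$ is the indicator of the queried set. The balanced member leads by at least $\rho\gamma/2\ge4\eps$.

Next we solve \textsc{Threshold}$_{N-1,R}$, where $R$ is the largest power of two not exceeding $\rho/(18\eps)$. We use three batches of weight $1/3$, with all unspecified coordinates zero. Alice's batch has $z_j=x_j/R$ for $j<N$. Bob's first batch has $z_N=(\tau-\frac12)/R$, and his second has $z_i=z_N=1$. The leader is $c_i$ if $x_i\ge\tau$, and $c_N$ otherwise. It leads by at least $\rho/(6R)\ge3\eps$.
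\end{proof}

\begin{theorem}\label{lb:score}
The lower bounds in Theorem~\ref{thm:main}(a)--(d) hold, with $c=\gamma/8$.
\end{theorem}

\begin{proof}
\emph{Approval and Borda.} Approval has $m$ dials of range $1$. For Borda, let $N=\lfloor m/2\rfloor$ and fix a ranking with $c_i$ in position $N+i$. With probability $1/2$, cast its reverse. Otherwise cast the ranking itself, after exchanging positions $i$ and $N+i$ with probability $z_i$, for each $i$. This gives $N$ dials with $\beta=1/2$ and $\rho=N/(2(m-1))\ge1/4$. Lemma~\ref{lem:dial} proves (c).

\emph{$k$-veto and $k$-approval.} Every vector in $[0,1]^m$ with integer sum $k'$ is an average of indicators of $k'$-sets. Pair up the candidates, give the $i$-th pair the expected scores $\beta\pm\rho z_i$, and give a leftover candidate $\beta$. This yields $\lfloor m/2\rfloor$ dials of range $\rho=k/m$, with $\beta=k/m$ for $k$-approval and $\beta=1-k/m$ for $k$-veto. If $m\le cK$, then $\rho\ge8\eps/\gamma$, and Lemma~\ref{lem:dial} gives $\Omega(\Psi(m,K))$. This proves (b).

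For $k$-approval with $m>cK$, use only $\lfloor cK\rfloor\ge2k$ of the candidates and never approve the rest. This gives $\Omega(K\log\log K)$, which equals $\Omega(\Psi(\min\{m,K^2\},K))$ when $m=O(K)$.

For larger $m$, put $N=\lfloor K/6\rfloor\ge k$ and $u=\lfloor\min\{m/N,N/12\}\rfloor\ge16$. We solve the problem of Lemma~\ref{lem:meet} with candidates $[N]\times[u]$. Alice's batch has weight $1/2$ and approves a uniform $k$-subset of $\{(j,x_j):j\in[N]\}$. Bob does the same with $y$. The common candidate leads by $k/(2N)\ge3\eps$. This gives $\Omega(K\log\min\{m/K,K\})$. Adding the two bounds gives $\Omega(\Psi(\min\{m,K^2\},K))$.

Finally, if all votes approve the same one of $\lfloor m/k\rfloor$ disjoint $k$-sets, the output identifies that set. This needs $\Omega(\log(m/k))$ bits. Since $\log k\le\min\{m,K\}$, part (a) follows.

\emph{Generalized plurality.} The plurality bound carries over, since its elections use only approvals and its proof uses only score gaps. For $m<\eps^{-2}$ it dominates the second term of (d).

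For $m\ge\eps^{-2}$ we recall the reduction of~\cite{BD}. Put $N=\lfloor1/(4\sqrt\eps)\rfloor$ and $u=\lfloor(m-1)/N\rfloor$. The candidates include $[N]\times[u]$ and one spare. In \textsc{Augmented-indexing}, Alice approves each $(j,x_j)$ with weight $3\eps(N+1-j)$. Bob cancels these approvals by disapprovals for $j<i$. This uses total weight less than $1$, and the remaining votes disapprove the spare. Then $(i,x_i)$ leads by $3\eps$, which gives $\Omega(\eps^{-1/2}\log m)$.
\end{proof}

\subsubsection{Bucklin and Plurality with Runoff}

\begin{theorem}\label{lb:buck}
The lower bound in Theorem~\ref{thm:main}(e) holds.
\end{theorem}

\begin{proof}
Take $r=\lfloor m/8\rfloor$ \emph{main} candidates. We specify only their probabilities of occupying the first $2r$ positions. Any nonnegative matrix with row and column sums at most $1$ can be realized in this way. To see this, share the unused mass of these positions equally among the other $m-r$ candidates, and spread each candidate's remaining mass evenly over the later positions. The result is doubly stochastic, so Birkhoff's theorem gives a distribution over votes. The other candidates then have $F(2r)/n\le2r/(m-r)\le2/7$.

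Put
\[
g=\Big\lfloor\min\Big\{\frac r3,\frac\gamma{12000\eps}\Big\}\Big\rfloor=\Theta(\min\{m,1/\eps\}),\qquad\lambda=\lfloor r/g\rfloor,\qquad\mu=\frac1{1000g}.
\]
Inside positions $r+1,\dots,2r$, mark $g$ consecutive segments of length $\lambda\ge3$. The first part of the stream has weight $1/3$. In it, each participating main candidate has mass $\mu$ on each segment, and no other mass in the first $2r$ positions.

The query has weight $2/3$. It can \emph{lift} any main candidates by amounts $z\le1/2$, by giving each of them mass $3z/(2r)$ on each of the first $r$ positions. This adds $z$ to $F(\ell)/n$ for all $\ell\ge r$. Main candidates not used in the query stay below $2/7$ up to position $2r$. We now give three reductions, each justified by Lemma~\ref{lem:win}(ii).

\emph{The term $\log\log m$.} To encode a value $z\in[0,1]$ for candidate $i$ in segment $j$, spread mass $z\mu$ over the first $\lfloor\lambda/3\rfloor$ positions of the segment, and $(1-z)\mu$ over its last $\lfloor\lambda/3\rfloor$ positions. Column sums are at most $r\mu/\lfloor\lambda/3\rfloor\le12g\mu\le1$. Let $\ell_j$ be the last position of the first part of segment $j$. If the encoded values have average $\bar z$ over the batches, then before any lift
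\begin{equation}\label{eq:F}
F_i(\ell_j)/n=F_i(\ell_j+1)/n=\tfrac\mu3(j-1+\bar z).
\end{equation}
To solve \textsc{Spot}$_{g,r}$, let segment $j$ represent group $j$. Round $t$ is a batch of weight $1/(3T)$ that encodes the $t$-th entries divided by $q$. For a query in group $j$, lift its members by $\frac12-\frac\mu3(j-\frac12-\frac32\gamma)$. At $\ell_j$, the balanced member is above $1/2$ and everyone else is below $1/2$, by at least $\mu\gamma/6\ge2\eps$. This gives $\Omega(gr\log\log r)$.

\emph{The term $\log(2+1/(\eps m))$.} Reserve one main candidate as a \emph{reference}, which does not participate in the first part. Let $R$ be the largest power of two not exceeding $\mu/(12\eps)$. Then $R\ge2$ and $R=\Omega(1/(\eps m))$. In \textsc{Threshold}$_{g(r-1),R}$, Alice encodes the values $x_{j,i}/R$ as above.

Given $(j,i)$ and $\tau$, Bob lifts $i$ by $\frac12-\frac\mu3\big(j-1+(\tau-\frac12)/R\big)$ and puts the reference in position $\ell_j+1$ of all his votes. By~\eqref{eq:F}, at $\ell_j$ and at $\ell_j+1$ candidate $i$ is above $1/2$ if $x_{j,i}\ge\tau$, and below $1/2$ otherwise, by at least $\mu/(6R)\ge2\eps$. The reference has value $0$ at $\ell_j$ and $2/3$ at $\ell_j+1$. So the only $\eps$-winner is $i$ in the first case, and the reference in the second. This gives $\Omega(gr\log R)$.

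\emph{The term $\log(2+\eps m)$.} We may assume $\eps m\ge1$. Let $R$ now be the largest power of two not exceeding $\lambda/2$, so that $R\ge r/(8g)\ge2\eps m$. Alice has a uniform input of \textsc{Threshold}$_{g(r-1),R}$. She puts the mass $\mu$ of candidate $i$ at position $2x_{j,i}+1$ of segment $j$. If more than $500g$ candidates would share a position, she instead spreads their mass evenly over that segment. Column sums are then at most $500g\mu+r\mu/\lambda\le1$. By Markov's inequality, the queried entry is spread with probability at most $(r/R)/(500g)\le0.016$.

Bob lifts $i$ by $\frac12-\frac\mu3(j-\frac12)$ and puts the reference at position $2\tau$ of segment $j$. Suppose the queried entry is not spread. At positions $2\tau-1$ and $2\tau$ of the segment, candidate $i$ has value $\frac12+\frac\mu6$ if $x_{j,i}<\tau$, and $\frac12-\frac\mu6$ otherwise. As before, the output distinguishes these cases. Bob succeeds with probability more than $0.6$, which gives $\Omega(gr\log R)$.

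The three bounds add up to $\Omega(m\Psi(m,1/\eps))$.
\end{proof}

For runoff, we need an electorate whose pairwise margins have prescribed signs. Margins of order $1/\sqrt m$ are achievable by a theorem of Alon~\cite{Alon}. We give a direct bipartite construction.

\begin{theorem}\label{lb:runoff}
Plurality with runoff has space complexity $\Omega(m\min\{m,\eps^{-2}\})$. In particular, the lower bound in Theorem~\ref{thm:main}(f) holds.
\end{theorem}

\begin{proof}
Let $r=\lfloor m/2\rfloor$ and $d=\min\{r,\lfloor1/(2000\eps^2)\rfloor\}$. Take candidates $a_1,\dots,a_r$ and $b_1,\dots,b_d$, and rank any others last. Alice has $x\in\{\pm1\}^{r\times d}$, and Bob wants one entry $x_{ij}$.

Alice's batch has weight $1/4$ and the following distribution. Draw uniform signs $\eta_1,\dots,\eta_d$, put $S_i=\sum_jx_{ij}\eta_j$, and rank
\[
\{b_j:\eta_j=-1\}\ \succ\ \{a_i:S_i>0\}\ \succ\ \{b_j:\eta_j=1\}.
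\]
Each remaining $a_i$ is placed above or below all of these by a fair coin. The expected margin of $a_i$ over $b_j$ is
\[
\E\big[\eta_j\mathbf 1_{S_i>0}\big]=\frac{x_{ij}}d\,\E\big[S_i\mathbf 1_{S_i>0}\big]=\frac{x_{ij}}{2d}\,\E|S_i|.
\]
Since $\E S_i^2=d$ and $\E S_i^4\le3d^2$, H\"older's inequality gives $\E|S_i|\ge\sqrt{d/3}$.

Bob adds weight $3/8$ of votes beginning $a_i\succ b_j$, and weight $3/8$ of votes beginning $b_j\succ a_i$. These two candidates lead all others in plurality score by at least $1/8$, so they reach the runoff after any $\eps n$ changes. The margin $D(a_i,b_j)/n$ has sign $x_{ij}$ and absolute value at least $1/(8\sqrt{3d})\ge3\eps$. The only $\eps$-winner therefore reveals $x_{ij}$, and the bound for \textsc{Augmented-indexing} gives $\Omega(rd)$.
\end{proof}

\section{Conclusions and Future Work}

For long streams of known length, Theorem~\ref{thm:main} determines the space needed under five rules for all large $m$ and $1/\eps$, and under $k$-veto and runoff in the stated ranges. For $m^{-1/2}\le\eps\le\log^{-2}m$, it separates Bucklin from runoff, which previously shared the same bounds.

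We have not determined the complexity of runoff outside that range, or of $k$-veto in the window $ck/\eps<m<3k/\eps$. Borda shows that the general upper bound of~\cite{BD} for scoring rules is optimal, but a formula for each individual score vector is still missing. It would also be useful to know which of our upper bounds survive when the length of the stream is unknown, or in the sliding window model.

\end{document}
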